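# When does the likelihood matter in wavelet penalized likelihood estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two estimators of the mean in nonparametric regression with an exponential family response. The first maximizes the loglikelihood under an $\ell^1$ penalty on the wavelet coefficients of the natural parameter. The second ignores the model and soft-thresholds the raw observations. For every non-Gaussian family with natural parameter space $\mathbb R$, and every bounded function with a sparse wavelet expansion, we give a necessary and sufficient condition for the two to be asymptotically equivalent. Equivalence fails exactly when the discontinuities of the function are numerous enough to govern the rate of convergence. Isolated jumps in a signal do not cause failure, whereas any edge in a piecewise Lipschitz image does. Necessity rests on a rigidity property: a nonconstant natural parameter and its mean cannot both lie, even locally, in a smooth multiresolution space. We also determine the exponent of the distance between the two estimators over all bounded Besov balls.

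## 1 Introduction

Consider independent responses $Y_1,\dots,Y_n$, observed on a regular grid of $[0,1)^d$, with densities
$$\exp\left(\frac{yf_i-b(f_i)}{\phi}+c(y,\phi)\right).\tag{1}$$
The natural parameters $f_i$ discretize an unknown function $f$. The means are $\mu_i=\dot b(f_i)$, and $G=\dot b^{-1}$ is the link. Gannaz (2011) estimates $f$, with or without an additional linear part, by penalizing the loglikelihood with the $\ell^1$ norm of the wavelet coefficients. For Gaussian data this is the soft thresholding of Donoho and Johnstone (1994). For other families it is a nonseparable convex program, and she observes that its relation to thresholding can be seen only through the iterations of her algorithm. We ask what solving this program changes: when does the fitted mean differ from soft thresholding of the raw data?

The two kinds of estimator have mostly been studied separately. Sardy et al. (2004) compute the penalized likelihood estimator, and van de Geer (2008) and Ivanoff et al. (2016) prove oracle inequalities for it. Antoniadis and Sapatinas (2001) and Reynaud-Bouret and Rivoirard (2010) shrink coefficients of the raw data, while Brown et al. (2010) first stabilize the variance. These risk bounds do not say whether the fits themselves are close.

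To our knowledge, the nearest results concern total variation. With that penalty, Dümbgen and Kovac (2009, Section 3.2) show that every exponential family gives exactly the least squares fitted mean. Vu (2018) relates such identities to reflection groups. Kirisits et al. (2019) prove the underlying invariance on graphs and show that it fails for isotropic total variation. A wavelet penalty lacks the symmetries behind these identities.

We show that the identity survives asymptotically under one explicit condition on $f$, and that the condition is necessary. We then quantify it. The distance between the two fits is the estimation rate for smoothness $s+\min(s,1)$ in place of $s$, unless discontinuities impose a slower rate. Throughout we treat the functional model, without a linear part, in any dimension.

Section 2 defines the estimators and states the results. Section 3 gives examples. The proofs are in the Appendix.

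## 2 Assumptions and estimation schemes

### 2.1 Penalized likelihood and raw thresholding

Let $n=2^{Jd}$. For vectors indexed by the grid put $\langle u,v\rangle=n^{-1}\sum u_iv_i$, with norm $\|\cdot\|$, and $\|u\|_1=n^{-1}\sum|u_i|$. Functions act on vectors coordinatewise. Let $(\psi_I)$ be an orthonormal discrete wavelet basis and write $u_I=\langle u,\psi_I\rangle$. The wavelet indices of level $j$ form the set $\Lambda_j$, for $j_S\le j<J$ with $j_S$ fixed. The scaling vectors are counted as level $j_S-1$.

With $\tau=\lambda/\sqrt n$, the estimator of Gannaz (2011) is
$$\hat f=\operatorname*{argmax}_{\|u\|_\infty\le C_\infty}\Big\{\langle Y,u\rangle-\langle b(u),1\rangle-\tau\sum_{j\ge j_S}\sum_{I\in\Lambda_j}|u_I|\Big\},\qquad \hat\mu=\dot b(\hat f).$$
The raw thresholding estimator $\tilde\mu$ keeps the scaling coefficients of $Y$ and has wavelet coefficients $\tilde\mu_I=\operatorname{sign}(Y_I)(|Y_I|-\tau)_+$. It does not involve $b$ and takes $O(n)$ operations. We study
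$$\Delta_n=\|\hat\mu-\tilde\mu\|.$$

### 2.2 Discrete wavelet transform

We use periodized tensor products of a compactly supported orthonormal pair $\varphi,\psi$ of class $C^N$ (Daubechies 1992). We also write $\varphi$ for the $d$-variate scaling function. The multiresolution spaces are $V_j$, and $P_j$ is the projection on the levels below $j$.

A bounded function need not have point values, so we discretize by local averages, $f_i=n\int f(t)\varphi(2^Jt-i)\,dt$. Discrete and continuous coefficients then agree below level $J$. Point samples are discussed in Section 3.

The vector $\psi_I$ is the restriction to the grid of $t\mapsto\int\psi_I(t+2^{-J}x)\varphi(x)\,dx$. It therefore has the following properties.

* At level $j$, this function is supported in a cube $Q_I$ of side $C2^{-j}$ centred at a point $t_I\in2^{-j}\mathbb Z^d$. Its derivatives of order $k\le N$ are bounded by $C2^{j(d/2+k)}$. The same holds for scaling vectors of any level, so the $P_j$ are uniformly bounded in sup norm.
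* Wavelet vectors annihilate polynomials of degree less than $N$, because the translates of $\varphi$ reproduce them.
* After rescaling, the function converges in $C^N$ to the continuous wavelet as $J-j\to\infty$.

We call $a_I(f)=2^{jd/2}|f_I|$ the *amplitude* of a coefficient. A bounded function has bounded amplitudes. For a nonnegative array $X$, let $\|X\|_{j,q}$ be its $L^q$ (quasi-)norm under the uniform probability on $\Lambda_j$.

### 2.3 Assumptions and asymptotic comparison

Fix $s>0$, put $\rho(s)=2s/(2s+d)$, and write $\rho$ for $\rho(s)$. Let $\epsilon=Y-\mu$ and $\Omega_n=\{\max_I|\epsilon_I|\le\tau/2\}$.

**(A1)** The function $b$ is finite on $\mathbb R$, $\ddot b>0$, and the family is not Gaussian.

**(A2)** $N>s+1$.

**(A3)** $\|f\|_\infty\le K$ and $C_\infty\ge C_0$, where $C_0$ depends only on $K$, $b$ and the basis. It is specified in Appendix A.

**(A4)** $\lambda=c_0(\log n)^\gamma$ with $\gamma\ge1/2$, and $\mathbb P(\Omega_n)\to1$ uniformly over $\|f\|_\infty\le K$.

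Section 3 shows that (A4) can be met in every family.

#### 2.3.1 A given function

Write $f\in\mathcal W_s$ if $f$ is bounded and, for some $L$,
$$\sum_I\min(f_I^2,t^2)\le Lt^{2\rho}\qquad\text{for all }t>0.\tag{2}$$
This is the weak Besov condition describing the functions that Gaussian thresholding estimates at rate $\tau^\rho$ (Cohen et al. 2001). Define
$$\mathcal E_j(f)=2^{jd\rho/2}\,\|f-P_jf\|_{L^2}.$$
Taking $t=C2^{-jd/2}$ in (2) shows that this sequence is bounded.

**Theorem 1.** *Suppose (A1) to (A4) hold and $f\in\mathcal W_s$. Then $\|\hat\mu-\mu\|$ and $\|\tilde\mu-\mu\|$ are both $O_{\mathbb P}(\tau^\rho)$, and*
$$\Delta_n=o_{\mathbb P}(\tau^\rho)\quad\Longleftrightarrow\quad\lim_{j\to\infty}\mathcal E_j(f)=0 .$$
*If $\liminf_j\mathcal E_j(f)>0$, there is $c>0$ such that $\mathbb P(\Delta_n\ge c\tau^\rho)\to1$.*

The criterion counts discontinuities. By (2), amplitudes below $\delta$ contribute at most $L\delta^{2\rho}2^{-jd\rho}$ to the energy of level $j$. Each larger amplitude contributes between $\delta^22^{-jd}$ and $C2^{-jd}$. Hence $\mathcal E_j(f)\to0$ if and only if
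$$\#\{I\in\Lambda_j:a_I(f)>\delta\}=o\big(2^{jd(1-\rho)}\big)\qquad\text{for every }\delta>0.\tag{3}$$
Every continuous periodic function satisfies (3). So does every function whose discontinuities lie in a closed set of upper box dimension less than $d(1-\rho)$, provided it is uniformly continuous on each of finitely many complementary pieces.

When (3) holds, the fitted mean is the same to first order as if the data had been declared Gaussian with constant variance. Any first-order adaptation to unequal variances must then come from weights in the penalty, as in Ivanoff et al. (2016). The likelihood does not supply it.

#### 2.3.2 Besov balls

For $0<\pi\le\infty$, let $\mathcal B^s_\pi$ be the set of functions with $\|f\|_\infty\le K$ and $\|a(f)\|_{j,\pi}\le L2^{-js}$ for all $j\ge j_S$. No relation between $s$ and $\pi$ is imposed. Put
$$\kappa=\frac{s\pi}d,\qquad\sigma=s+\min(s,1),\qquad\alpha=\min\{\kappa,\rho(\sigma)\}.$$

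**Theorem 2.** *Suppose (A1) to (A4) hold. There are constants $c,C>0$ such that, for all large $n$:*

1. *for every $f\in\mathcal B^s_\pi$, we have $\Delta_n\le C\tau^\alpha$ on $\Omega_n$;*
2. *for some $f\in\mathcal B^s_\pi$, we have $\Delta_n\ge c\tau^\alpha$ on $\Omega_n$.*

*In two boundary cases, namely $\kappa=\rho(\sigma)$, and $s=1$ with $\kappa>\rho(\sigma)$, statement 1 is asserted only with an arbitrary exponent smaller than $\alpha$.*

For $\kappa\ne\rho$, the error of $\hat\mu$ is $O(\tau^{\min(\kappa,\rho)})$, by (7) and Lemma 2 below. The dividing line is therefore $\pi=2d/(2s+d)$. Above it, $\Delta_n$ is smaller than the minimax rate $n^{-s/(2s+d)}$ by a power of $n$. Below it, the worst distance has the order of the worst error.

## 3 Examples

### 3.1 The threshold level

Each $\sqrt n\,\epsilon_I$ is a linear combination of the $\epsilon_i$ whose squared weights sum to one. For binomial proportions with $1/\phi$ trials, Hoeffding's inequality and a union bound give (A4) with $\lambda=c_0\sqrt{\log n}$ and $c_0>\sqrt{2\phi}$.

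In any family satisfying (A1), including the Poisson family, $\log\mathbb E\exp(u\epsilon_i)\le Cu^2$ for $|u|\le1$. Thus $\mathbb P(\sqrt n|\epsilon_I|>x)\le2\exp(C-x)$, and (A4) holds with $\lambda=c_0\log n$ and $c_0>2$.

### 3.2 Signals and images

In dimension one, finitely many jumps affect a bounded number of coefficients per level, so they never violate (3). Edges behave differently.

**Corollary 1.** *Let $d\ge2$. Suppose $f$ is Lipschitz on each side of a compact $C^1$ hypersurface, across which it has a jump that is not identically zero. Under (A1) to (A4) with $s=d/(2d-2)$, both errors are $O_{\mathbb P}(\tau^{1/d})$, and $\mathbb P(\Delta_n\ge c\tau^{1/d})\to1$ for some $c>0$.*

*Proof.* Here $\rho=1/d$ and $s\le1$. At level $j$, at most $C2^{j(d-1)}$ wavelets meet the edge, and the others have amplitude $O(2^{-j})$. This gives (2). The function $P_jf$ is Lipschitz with constant $C2^j$. In a strip of width $c2^{-j}$ along a piece of the edge, it therefore misses $f$ by a fixed amount on at least one side. Hence $\|f-P_jf\|_{L^2}^2\ge c2^{-j}$, and Theorem 1 applies. ∎

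The corollary also holds for point samples. They differ from local averages by $O(n^{-1/(2d)})=o(\tau^{1/d})$ in norm, and both estimators are Lipschitz functions of $Y$ by strong convexity.

The table gives some orders of magnitude, up to factors $n^{o(1)}$.

| Class | Error bound | Largest distance $\Delta_n$ |
|---|---|---|
| $d=1$, $s=\pi=1$ (jumps allowed) | $n^{-1/3}$ | $n^{-2/5}$ |
| $d=1$, $s=2$, $\pi\ge1$ | $n^{-2/5}$ | $n^{-3/7}$ |
| $d=2$, $s=1$, $\pi=\infty$ | $n^{-1/4}$ | $n^{-1/3}$ |
| $d=2$, any one image as in Corollary 1 | $n^{-1/4}$ | $n^{-1/4}$ |

## Conclusion

With an $\ell^1$ wavelet penalty, the likelihood changes the fitted mean at first order exactly when the discontinuities of $f$ are numerous enough to set the rate. Otherwise a single thresholding of the raw data reproduces the fit, with the accuracy given by Theorem 2 on Besov balls.

The constant in the lower bound of Theorem 1 comes from compactness, and we do not determine which estimator has the smaller error at a given edge. Models with a linear part are not covered. Neither is the Haar basis, for which the rigidity property is false.

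## Appendix

Section A bounds $\Delta_n$ by the remainder in a linearization of the link, and Section B estimates that remainder. Section C proves the rigidity property. Sections D and E prove the theorems.

We work on $\Omega_n$ with $n$ large, so all arguments are deterministic. Constants, including those implicit in "bounded" and in membership of a vector in $\mathcal W_s$, do not depend on $n$. The symbol $\varepsilon_l$ denotes sequences that tend to zero as $l\to\infty$ and do not depend on $n$.

## A Comparison of the two estimators

### A.1 The critical level

Choose $C_1$ bounding the amplitudes of $f$ and $\mu$ whenever $\|f\|_\infty\le K$. Let $j^*$ be the first level with $C_12^{-j^*d/2}\le\tau/2$. Then $2^{-j^*d/2}\asymp\tau$, and $J-j^*\to\infty$ because $\lambda\to\infty$. On $\Omega_n$ we have $\tilde\mu=P_{j^*}\tilde\mu$ and, for wavelet indices,
$$|\tilde\mu_I|\le|\mu_I|,\qquad\min(|\mu_I|,\tau/2)\le|\tilde\mu_I-\mu_I|\le\min(|\mu_I|,2\tau).\tag{4}$$
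By bounded overlap of the supports, any coefficients $|x_I|\le2\tau$ satisfy
$$\Big\|\sum_{\text{levels}<j^*-l}x_I\psi_I\Big\|_\infty\le C2^{-ld/2}.\tag{5}$$
In particular $\tilde\mu$ is bounded.

### A.2 A basic inequality

The optimality conditions for $\hat f$ read
$$Y-\hat\mu=\hat z+\nu,\qquad\nu_i\hat f_i=C_\infty|\nu_i|.\tag{6}$$
Here $\hat z$ has zero scaling coefficients, and $|\hat z_I|\le\tau$ and $\hat z_I\hat f_I=\tau|\hat f_I|$ for wavelet indices. The vector $\nu$ is the multiplier of the constraint. The next lemma is a form of the usual Lasso argument.

**Lemma 1.** *Write $Y=m+z$ with $|z_I|\le\tau$ for all $I$. Let $\|u\|_\infty\le C_\infty-1$. Let $A$ contain the scaling indices, and suppose $z_Iu_I=\tau|u_I|$ for $I\notin A$. Then*
$$\|\hat\mu-m\|^2+\|\nu\|_1\le C\big(\|m-\dot b(u)\|^2+\tau^2\#A\big).$$

*Proof.* By (6),
$$\langle\hat\mu-\dot b(u),\hat f-u\rangle+\langle\nu,\hat f-u\rangle=\langle m-\dot b(u),\hat f-u\rangle+\langle z-\hat z,\hat f-u\rangle .$$
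The left side is at least $c\|\hat f-u\|^2+\|\nu\|_1$. For $I\notin A$,
$$(z_I-\hat z_I)(\hat f_I-u_I)=(z_I\hat f_I-\tau|\hat f_I|)+(\hat z_Iu_I-\tau|u_I|)\le0 .$$
The right side is thus at most $(\|m-\dot b(u)\|+2\tau\sqrt{\#A})\,\|\hat f-u\|$. The claim follows because $\dot b$ is Lipschitz on $[-C_\infty,C_\infty]$. ∎

Take $m=\mu$, and obtain $u$ from $f$ by deleting the wavelet coefficients of modulus at most $\tau$. By (5), $u-P_{j^*}f$ is bounded. This gives the oracle inequality
$$\|\hat\mu-\mu\|^2+\|\nu\|_1\le C\Big(\tau^2+\sum_I\min(f_I^2,\tau^2)\Big).\tag{7}$$

### A.3 Linearization of the link

For $F\in C^N(\mathbb R)$, a vector $m$ and a wavelet index $I\in\Lambda_j$, define
$$w_I=F'\big(P_jm(t_I)\big),\qquad R_I=F(m)_I-w_Im_I.\tag{8}$$
This is a wavelet form of the paralinearization of Bony (1981); see also Cohen et al. (2003). If $F$ is nondecreasing, the main term $w_Im_I$ never reverses the sign of $m_I$, and Lemma 1 uses only signs.

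For a small $c_1>0$, let $\bar G$ be a smooth, bounded, nondecreasing function that equals $G$ within distance $2c_1$ of all possible values of $\mu$. Put
$$m=P_{j^*-l}\tilde\mu,\qquad v=\bar G(m),$$
and use (8) with $F=\bar G$. By (5), there is $l_0$ such that $\|m-P_{j^*-l}\mu\|_\infty\le c_1$ for $l\ge l_0$. The bounded vector $\dot b(v)-m$ then vanishes wherever $|\mu-P_{j^*-l}\mu|\le c_1$. Let $p_l$ be the proportion of grid points where this last inequality fails.

Let $A$ consist of the scaling indices and the indices below level $j^*$ with $|R_I|>\tau$. Set $u_I=v_I$ on $A$ and $u_I=w_Im_I$ elsewhere. By (5), $u-P_{j^*}v$ is bounded. The constant $C_0$ in (A3) is one plus the larger of the sup norm bounds for this $u$ and for the one used in (7). Neither bound involves $C_\infty$.

From level $j^*$ on, $|R_I|=|v_I|\le C\tau$. Therefore
$$\|u-v\|^2+\tau^2\#A\le C\Big(\tau^2+\sum_I\min(R_I^2,\tau^2)\Big).$$
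Apply Lemma 1 to the decomposition $Y=\tilde\mu+(Y-\tilde\mu)$. For $l\ge l_0$, with $C$ independent of $l$, we get
$$\Delta_n^2\le C\Big(\|\tilde\mu-P_{j^*-l}\tilde\mu\|^2+p_l+\tau^2+\sum_I\min(R_I^2,\tau^2)\Big).\tag{9}$$

## B Behaviour of the remainder

### B.1 Orders of arrays

Say that a bounded nonnegative array $X$ has *order* $(\theta,\kappa)$ if
$$\|X\|_{j,q}^q\le C2^{-jd\kappa}\quad\text{for all }j,\qquad q=d\kappa/\theta .$$
One may lower $\theta$ by boundedness, and $\kappa$ by Jensen's inequality. For fixed $\kappa$, Hölder's inequality shows that the first indices add under products. The amplitudes of $f\in\mathcal B^s_\pi$ have order $(s,\kappa)$ for every finite $\kappa\le s\pi/d$.

**Lemma 2.** *If $X$ has order $(\theta,\kappa)$ with $\kappa\neq\rho(\theta)$, then for $0<t\le1$,*
$$\sum_j\sum_{I\in\Lambda_j}\min(2^{-jd}X_I^2,t^2)\le Ct^{2\min(\kappa,\rho(\theta))}.$$

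*Proof.* If $\kappa>\rho(\theta)$, lower it towards $\rho(\theta)$ until $q<2$. If $\kappa<\rho(\theta)$, then $q<2$ already. With $x_j=t2^{jd/2}$, level $j$ contributes at most
$$C\min\Big\{x_j^2,\ 2^{-jd\kappa}\min\big(x_j,\max_{\Lambda_j}X\big)^{2-q}\Big\}.\tag{10}$$
Note that $2^{-jd\kappa}x_j^{2-q}=t^{2-q}2^{jd(1-\kappa/\rho(\theta))}$. If $\kappa>\rho(\theta)$, split the sum where $x_j=2^{-j\theta}$. Both parts are geometric and give $Ct^{2\rho(\theta)}$. If $\kappa<\rho(\theta)$, split where $x_j=1$, which gives $Ct^{2\kappa}$. ∎

### B.2 The gain of regularity

**Lemma 3.** *Let $m$ be bounded, with amplitudes of order $(s,\kappa)$, where $\kappa>\rho(s)$ and $N>s+1$. Put $X_I=2^{jd/2}|R_I|$, with $R_I$ as in (8). Then:*

1. *$X$ has order $(\theta,\kappa)$ for every $\theta<\sigma$;*
2. *if $s\ne1$, $X$ has order $(\sigma,\kappa')$ for every $\kappa'<\kappa$;*
3. *if $m=P_{j_0}m$, then $X_I\le C2^{j_0-j}$ on $\Lambda_j$.*

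*Proof.* Write $a=a(m)$ and $\pi=d\kappa/s$. For $I\in\Lambda_j$, let $\Lambda_l(I)$ be the indices of level $l$ whose cubes meet $Q_I$. Define
$$U_k(I)=\sum_{l<j}2^{-k(j-l)}\sum_{I'\in\Lambda_l(I)}a_{I'},\qquad H(I)^2=\sum_{l\ge j}2^{(j-l)d}\sum_{I'\in\Lambda_l(I)}a_{I'}^2 .$$
We have $U_k\le U_1\le C$ for $k\ge1$. Also $H\le C$, by Bessel's inequality applied to $m$ restricted to a fixed dilate of $Q_I$.

Regard $p=P_jm$ as a $C^N$ function. On $Q_I$ its derivatives of order $k\ge1$ are bounded by $C2^{jk}U_k$. In particular $p$ is bounded off the grid as well. The mean square of $m-p$ over $Q_I$ is at most $CH^2$. Now
$$F(m)-w_Im=[F(p)-w_Ip]+[F'(p)-w_I](m-p)+O\big((m-p)^2\big),$$
and $|F'(p)-w_I|\le CU_1$ on $Q_I$. Take the inner product with $\psi_I$. For the first bracket, use the vanishing moments and the chain rule for derivatives of order $N$. This yields
$$X\le C\Big(U_1U_N+\sum_{\substack{k_1+\dots+k_h=N\\h\ge2,\ k_i\ge1}}U_{k_1}\cdots U_{k_h}+U_1H+H^2\Big).\tag{11}$$
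So $X$ is bounded. Statement 3 follows, since $H=0$ and $U_1\le C2^{j_0-j}$ for $j\ge j_0$.

**Control of $H$.** If $\pi\le2$, subadditivity gives
$$\|H\|_{j,\pi}^\pi\le C\sum_{l\ge j}2^{(l-j)d(1-\pi/2)}\|a\|_{l,\pi}^\pi\le C2^{-js\pi},$$
because $\kappa>\rho(s)$ means $s\pi>d(1-\pi/2)$. If $\pi>2$, the inequalities of Minkowski and Jensen give $\|H\|_{j,\pi}^2\le C\sum_{l\ge j}\|a\|_{l,\pi}^2$. In both cases $H$ has order $(s,\kappa)$.

**Control of $U_k$.** For $q>0$ and $\bar q=\min(q,1)$,
$$\|U_k\|_{j,q}^{\bar q}\le C\sum_{l<j}\big(2^{-k(j-l)}\|a\|_{l,q}\big)^{\bar q}.$$
Hence $U_k$ has order $(\theta,\kappa)$ whenever $\theta\le s$ and $\theta<k$. If $s>1$ and $\kappa'<\kappa$, then $\|a\|_{l,d\kappa'}\le C2^{-l\theta}$ for some $\theta>1$, so $U_1$ has order $(1,\kappa')$.

**Control of the products.** If $s<1$, every term of (11) has at least two factors of order $(s,\kappa)$, and $\sigma=2s$.

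Let $s\ge1$. The term $H^2$ has order $(2s,\kappa)$, and $2s\ge\sigma$. A product with all $k_i\le s$ has order $(\theta,\kappa)$ for every $\theta<N$, in particular for $\theta=\sigma$. Every other term is at most $CU_1$ times a factor of order $(s,\kappa)$. Statements 1 and 2 follow from the orders of $U_1$. ∎

### B.3 The weak Besov class

For vectors, $\mathcal E_j$ is defined with the norm $\|\cdot\|$.

**Lemma 4.** *Let $m\in\mathcal W_s$ be a vector and $F\in C^N(\mathbb R)$. Then:*

1. *$F(m)\in\mathcal W_s$;*
2. *$\mathcal E_{j+l}(F(m))\le C2^{ld\rho/2}\mathcal E_j(m)+\varepsilon_l$;*
3. *if $m=P_{j^*-l}m$, then $\sum_I\min(R_I^2,\tau^2)\le\varepsilon_l\tau^{2\rho}$.*

*Proof.* By (2), the proportion of amplitudes above $x$ at level $j$ is at most $Cx^{2\rho-2}2^{-jd\rho}$. Since $2-2\rho=d\rho/s$ and the amplitudes are bounded, they have order $(s',\rho)$ for every $s'<s$. Apply Lemma 3 with $s'$ close to $s$. It shows that $X$ has order $(\theta,\rho)$ for some $\theta>s$. By Lemma 2, $R$ satisfies (2). As the $w_I$ are bounded, statement 1 follows.

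Put $q=d\rho/\theta$, so that $2-q>2\rho$. For statement 2, first note that $\|F(m)-F(P_jm)\|\le C\|m-P_jm\|$. At a level $j'\ge j$, the coefficients of $F(P_jm)$ are the remainders associated with $P_jm$. By statement 3 of Lemma 3, their energy is at most $C2^{-j'd\rho}2^{(j-j')(2-q)}$. Sum over $j'\ge j+l$.

For statement 3, (10) bounds the sum by
$$C\tau^{2\rho}\sum_{i\in\mathbb Z}2^{-id\rho}\min\big(2^{id/2},2^{-l-i}\big)^{2-q}.$$
The series converges because $2-q>2\rho$. It tends to zero as $l\to\infty$ by dominated convergence. ∎

## C Rigidity of multiresolution spaces

In this section $V_l$ is the space of all locally finite combinations of the functions $\varphi(2^l\cdot-k)$ on $\mathbb R^d$. Besides Picard's little theorem, we use two classical results, in which $M(r,\cdot)$ is the maximum modulus on $|z|=r$.

* (Pólya 1926) If $F$ and $g$ are entire and $g(0)=0$, then $M(r,F\circ g)\ge M(cM(r/2,g),F)$ for an absolute constant $c>0$.
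* (Marcinkiewicz 1939) If the exponential of a polynomial is a characteristic function, the polynomial has degree at most two.

We also need an elementary fact.

**(E)** Consider a finite sum $\sum_\xi p_\xi(j)\xi^j$, with distinct nonzero $\xi\in\mathbb C$ and nonzero polynomials $p_\xi$. It is not $o(\max|\xi|^j)$ as $j\to\infty$.

To see this, divide by $\max|\xi|^j$ and by the highest power of $j$ among the terms of maximal modulus. The Cesàro means of the squared modulus then have a positive limit.

**Proposition 1.** *Suppose (A1) holds. If $v$ and $\dot b(v)$ both agree on an open set with elements of $V_l$, then $\nabla v=0$ on that set.*

*Proof.* Restricting to lines parallel to the axes reduces the claim to $d=1$. Suppose $v'\ne0$ somewhere, and hence at a dyadic point. After a dyadic translation and dilation, $v$ and $m=\dot b(v)$ agree on $[0,1]$ with elements of $V_0$, and $v'(0)\ne0$.

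**Step 1: two recurrent sequences.** The restrictions of $V_0$ to $[0,1]$ form a finite-dimensional space. It contains the constants and is stable under $w\mapsto w(\cdot/2)$. By the Cayley–Hamilton theorem, the sequences $v(2^{-j})-v(0)$ and $m(2^{-j})-m(0)$ satisfy a linear recurrence. For large $j$ they are therefore sums of the form in (E). They tend to zero, so every base satisfies $|\xi|<1$. The first sequence has no zero for large $j$, because $v'(0)\neq0$.

**Step 2: interpolation by entire functions.** The bases of the two sequences generate a finitely generated subgroup of $\mathbb C^*$. Restrict $j$ to multiples of the order of its torsion subgroup, and reindex. We may then assume that the group is free. Choosing logarithms of a basis defines $\xi^z$ for all $z\in\mathbb C$ in such a way that $(\xi\xi')^z=\xi^z\xi'^z$.

The sequences $v(2^{-j})$ and $m(2^{-j})$, so reindexed, now extend to entire functions of exponential type,
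$$g(z)=v(0)+\sum_\xi p_\xi(z)\xi^z,\qquad h(z)=m(0)+\sum_\xi\tilde p_\xi(z)\xi^z .$$
The function $g$ is not constant, and $\dot b(g(j))=h(j)$ for large integers $j$.

For large real $z$, the Taylor series of $\dot b$ at $v(0)$ gives an absolutely convergent expansion
$$\dot b(g(z))-h(z)=\sum_\xi q_\xi(z)\xi^z,$$
where $\xi$ runs over products of bases. For each $r>0$, only finitely many products have modulus at least $r$, so the $q_\xi$ are polynomials. Truncating the Taylor series at a high degree shows that the terms with $|\xi|<r$ sum to $o(r^z)$.

If some $q_\xi$ were nonzero, we could take $r$ to be the largest modulus of such a $\xi$ and contradict (E) along the integers. Hence $\dot b(g(z))=h(z)$ for all large real $z$.

**Step 3: the family is Gaussian.** The Laplace transform $Z=\exp(b/\phi)$ is finite on $\mathbb R$, so it is entire. Thus $\dot b=\phi Z'/Z$ is meromorphic, and $\dot b\circ g=h$ holds on $\mathbb C$. Since $h$ is entire, $g$ omits every zero of $Z$. These zeros are not real and come in conjugate pairs. By Picard's theorem there are none, so $\dot b$ is entire.

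By (E) at the negative integers, $M(r,g)\ge\exp(cr)$ along a sequence $r\to\infty$. On the other hand $M(2r,h)\le\exp(Cr)$. Pólya's inequality, applied to $g-g(0)$, shows that $\dot b$ grows at most polynomially along a sequence of expanding circles. By Cauchy's estimates, $b$ is a polynomial.

Finally, $u\mapsto\exp\{(b(i\phi u)-b(0))/\phi\}$ is a characteristic function. Marcinkiewicz's theorem makes $b$ quadratic, which contradicts (A1). ∎

## D Proof of Theorem 1

By Lemma 4, $\mu\in\mathcal W_s$. Then (4) and (7) give
$$\|\hat\mu-\mu\|+\|\tilde\mu-\mu\|\le C\tau^\rho,\qquad\|\nu\|_1\le C\tau^{2\rho}.\tag{12}$$

### D.1 Sufficiency

Suppose $\mathcal E_j(f)\to0$. By statement 2 of Lemma 4, $\limsup_n\mathcal E_{j^*-l}(\mu)\le\varepsilon_{l'}$ for all $l$ and $l'$. Hence $\|\mu-P_{j^*-l}\mu\|=o(\tau^\rho)$ for every fixed $l$.

By (4) and Markov's inequality, the first two terms of (9) are $o(\tau^{2\rho})$. Statement 3 of Lemma 4 bounds the last term. So $\limsup_n\Delta_n^2/\tau^{2\rho}\le C\varepsilon_l$ for every $l\ge l_0$, uniformly on $\Omega_n$. Let $l\to\infty$.

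### D.2 Rescaling at the critical level

**Lemma 5.** *Consider a subsequence of sample sizes, with data in $\Omega_n$, along which $\Delta_n=o(\tau^\rho)$. Then $\|\tilde\mu-P_{j^*-l}\tilde\mu\|=o(\tau^\rho)$ for every fixed $l$.*

*Proof.* Suppose instead that this norm is at least $c\tau^\rho$ along a further subsequence.

**Choice of a cube.** The coefficients of $\tilde\mu$ at levels $j^*-l,\dots,j^*-1$ are $O(\tau)$. Those of modulus at most $\delta\tau$ carry energy at most $C(\delta\tau)^{2\rho}$. For a small fixed $\delta$, at least $c'\tau^{2\rho-2}$ of them therefore exceed $\delta\tau$. Their cubes have bounded overlap. By (12) and Markov's inequality, one of these cubes, say $Q=Q_I$, satisfies
$$\|(\hat\mu-\tilde\mu)1_Q\|^2=o(\tau^2),\qquad\|\nu1_Q\|_1\le C\tau^2.\tag{13}$$
The volume of $Q$ is of order $\tau^2$.

**The limit functions.** Use the coordinate $x=2^{j^*}(t-t_I)$, which sends level $j^*+k$ to level $k$. The mesh of the grid tends to zero. Along a subsequence, the rescaled cube and the rescaled index $I$ are fixed. Since $\tilde\mu=P_{j^*}\tilde\mu$ is bounded, a further subsequence converges uniformly on $Q$ to some $m\in V_0$. This limit has a nonzero coefficient on a wavelet supported in $Q$, so it is not constant on $Q$.

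By (13), $\hat\mu\to m$ in mean square on $Q$. Hence $m$ takes its values in $\dot b([-C_\infty,C_\infty])$, and $\hat f\to v=G(m)$ in mean square. The function $v$ is $C^1$ and not constant. Choose an interior point $x_0$ of $Q$ with $\nabla v(x_0)\ne0$. It is not an extremum of $v$. So there are $\eta>0$ and an open ball $B$ centred at $x_0$ with $3B\subset Q$ and $|v|\le C_\infty-2\eta$ on $3B$.

**Control of the multiplier.** Since $\mu-\hat\mu$ is bounded, there is $k_1$ such that $|\mu_{I'}-\hat\mu_{I'}|\le\tau/4$ from level $j^*+k_1$ on. For these indices, (6) gives
$$\nu_{I'}\hat f_{I'}\le-\tfrac\tau4|\hat f_{I'}|.\tag{14}$$
Let $\chi$ be a fixed Lipschitz function of $x$ with $1_B\le\chi\le1_{2B}$. For a large fixed $k\ge k_1$, put $j=j^*+k$ and
$$h=\sum_{\text{levels}\ge j}\chi(t_{I'})\hat f_{I'}\psi_{I'} .$$
By (14), $\langle\nu,h\rangle\le0$. The amplitudes of $\hat f$ are bounded and $\chi$ is Lipschitz, so
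$$|h-\chi(\hat f-P_j\hat f)|\le C2^{-k}1_Q .$$
On $2B$, $P_j\hat f$ converges uniformly to $P_kv$ as $n\to\infty$, and $P_kv$ converges uniformly to $v$ as $k\to\infty$. For $k$ large and then $n$ large, we thus have $|P_j\hat f|\le C_\infty-\eta$ on $2B$. Using $\nu\hat f=C_\infty|\nu|$ and (13),
$$\eta\|\nu1_B\|_1\le\langle\nu,\chi(\hat f-P_j\hat f)\rangle\le C2^{-k}\tau^2 .$$
As $k$ is arbitrary, $\|\nu1_B\|_1=o(\tau^2)$.

**Contradiction.** Fix a rescaled wavelet of level at least $k_1$ with support in $B$. The corresponding coefficient of $\nu$ is $O(\tau^{-1})\,o(\tau^2)=o(\tau)$. By (14), the coefficient of $\hat f$ vanishes for large $n$. So the coefficient of $v$ vanishes too.

For $k$ large it follows that $P_{k'}v=P_kv$ near $x_0$ for all $k'\ge k$, and hence $v=P_kv$ there. Also $\dot b(v)=m\in V_0\subset V_k$. Proposition 1 gives $\nabla v(x_0)=0$, a contradiction. ∎

### D.3 Necessity

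Take a subsequence as in Lemma 5. That lemma and (12) give $\limsup_n\tau^{-\rho}\|\mu-P_{j^*-2l}\mu\|\le C$, with $C$ independent of $l$. Therefore
$$\limsup_n\mathcal E_{j^*-2l}(\mu)\le C2^{-ld\rho}.$$
The discretization of $f$ is $\bar G(\mu)$, and $\|f-P_Jf\|_{L^2}=O(n^{-\rho/2})=o(\tau^\rho)$. Statement 2 of Lemma 4 then yields, along the subsequence,
$$\limsup_n\mathcal E_{j^*-l}(f)\le C2^{-ld\rho/2}+\varepsilon_l\qquad\text{for every }l.\tag{15}$$

If $\liminf_j\mathcal E_j(f)>0$, no such subsequence exists. Then $\Delta_n\ge c\tau^\rho$ on $\Omega_n$ for all large $n$.

If $\Delta_n=o_{\mathbb P}(\tau^\rho)$, we can choose data as in Lemma 5 for all large $n$. By (A4), the levels $j^*$ tend to infinity with bounded gaps. Since $\mathcal E_{j+1}\le2^{d\rho/2}\mathcal E_j$, (15) implies $\mathcal E_j(f)\to0$. ∎

## E Proof of Theorem 2

### E.1 Upper bound

We may lower $\kappa$ to $\min(\kappa,1)$. If $\kappa\le\rho(s)$, we may also lower $s$, keeping $\kappa$ fixed, until $\rho(s)<\kappa<\rho(\sigma)$. Neither change affects $\alpha$. Set $\pi=d\kappa/s$.

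Lemma 3 with $F=\dot b$ shows that the amplitudes of $\mu$ have order $(s,\kappa)$. By (4), so do those of $P_{j^*-l_0}\tilde\mu$. We bound the terms of (9) with $l=l_0$.

* A nonzero coefficient of $\tilde\mu-P_{j^*-l_0}\tilde\mu$ is $O(\tau)$ and requires $a_I(\mu)\ge c$. There are at most $C2^{j^*d(1-\kappa)}$ such indices, so the first term is $O(\tau^{2\kappa})$.
* The empirical $L^\pi$ (quasi-)norm of $\mu-P_j\mu$ is $O(2^{-js})$. By Markov's inequality, $p_{l_0}=O(\tau^{2\kappa})$.
* For the last term, apply Lemma 3 with $F=\bar G$, then Lemma 2. If $\kappa<\rho(\sigma)$, use an order $(\theta,\kappa)$ with $\rho(\theta)>\kappa$. If $\kappa>\rho(\sigma)$ and $s\ne1$, use an order $(\sigma,\kappa')$ with $\kappa'>\rho(\sigma)$. Both give $O(\tau^{2\alpha})$. In the boundary cases, the orders $(\theta,\kappa)$ with $\theta<\sigma$ give every smaller exponent.

### E.2 Lower bound

Suppose $f$ has $M+O(1)$ nonzero coefficients, with $M\to\infty$, while $\mu$ has $SM$ wavelet coefficients of modulus at least $\tau$. By (7) and (4),
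$$\|\hat\mu-\mu\|\le C_2\tau\sqrt M,\qquad\|\tilde\mu-\mu\|\ge\tfrac12\tau\sqrt{SM},$$
where $C_2$ does not depend on $S$. Fix an integer $S\ge16C_2^2$. Then $\Delta_n\ge C_2\tau\sqrt M$, and it remains to construct such an $f$ with $M\asymp\tau^{2\alpha-2}$.

Let $\Psi(x)=\psi(x_1)\varphi(x_2)\cdots\varphi(x_d)$. Neither $\Psi^2$ nor $x_1\Psi$ is a finite combination of the wavelets of $L^2(\mathbb R^d)$, all levels in $\mathbb Z$ being allowed. Indeed, $\Psi^2$ has nonzero integral. If $N_0$ is the exact number of vanishing moments of $\psi$, then every wavelet annihilates $x_1^{N_0-1}$, whereas $x_1\Psi$ does not.

For either function $\Phi\in\{\Psi^2,x_1\Psi\}$, we can therefore choose wavelets $\omega_1,\dots,\omega_S$, different from $\Psi$, with $\int\Phi\,\omega_i\ne0$. Let $T$ be a power of two so large that their translates by $T\mathbb Z^d$ are again wavelets, and that different translates of the family $\{\Psi,\omega_1,\dots,\omega_S\}$ have separated supports. Since $b$ is analytic and not quadratic, we can fix $|\eta_0|<K$ with $\dddot b(\eta_0)\ne0$. Take
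$$f=f^\circ+h\sum_{k\in\mathcal K}\Psi(2^j\cdot-k),\qquad\mathcal K\subset T\mathbb Z^d,\quad\#\mathcal K=M .$$
In each case below $j\to\infty$ and $J-j\to\infty$, so the rescaled discrete inner products converge to the integrals above.

**Case $\alpha=\kappa$.** Take $f^\circ=\eta_0$ and $\Phi=\Psi^2$. In the Taylor expansion of $\dot b$ at $\eta_0$, the constant and linear terms are orthogonal to the translates of the $\omega_i$. The coefficients of $\mu$ on these translates are
$$2^{-jd/2}\Big[\tfrac12\dddot b(\eta_0)h^2\Big(\int\Psi^2\omega_i+o(1)\Big)+O(h^3)\Big].$$
For small $h$ their modulus is at least $c_2h^22^{-jd/2}$. Fix such an $h$, and let $j$ be the largest level with $c_2h^22^{-jd/2}\ge\tau$. Membership of $\mathcal B^s_\pi$ allows $M\asymp2^{jd(1-\kappa)}\asymp\tau^{2\kappa-2}$.

**Case $\alpha=\rho(2s)$, with $s\le1$.** Use the same construction with $h=c2^{-js}$ and $M\asymp2^{jd}$. The largest admissible level satisfies $2^{-j(2s+d/2)}\asymp\tau$, so $M\asymp\tau^{2\rho(2s)-2}$.

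**Case $\alpha=\rho(s+1)$, with $s>1$.** Take $\Phi=x_1\Psi$ and $h=c2^{-js}$. Let $f^\circ$ be $\eta_0$ plus a small multiple of a fixed univariate wavelet in $t_1$. It has $O(1)$ nonzero coefficients. On some fixed slab, $\dddot b(f^\circ)\,\partial_1f^\circ$ is bounded away from zero. Place $M\asymp2^{jd}$ bumps in that slab. The coefficients of $\mu$ on the translates of $\omega_i$ are
$$2^{-jd/2}\Big[h2^{-j}\big(\dddot b(f^\circ)\partial_1f^\circ\big)(2^{-j}k)\Big(\int x_1\Psi\,\omega_i+o(1)\Big)+O\big(2^{-jN}+h2^{-2j}+h^2\big)\Big].$$
Since $N>s+1$ and $s>1$, their modulus is at least $c_22^{-j(s+1+d/2)}$. Let $j$ be the largest level at which this bound is at least $\tau$. Then $M\asymp\tau^{2\rho(s+1)-2}$. ∎
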